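\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\av}{\bar\sigma}

\title{\bf Secret sharing on small regular graphs\\ and on almost all graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove three results on perfect, not necessarily linear, secret sharing
on graphs, with secrets of unrestricted length. For every $d\ge2$ there is a
$d$-regular graph on at most $d^3$ vertices whose information ratio is exactly
$(d+1)/2$, the largest possible value. The information ratio of almost every
graph on $n$ vertices is between $\Omega(\log n/\log\log n)$ and $O(\log n)$.
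Finally, for $d\ge3$ every finite part of the $d$-dimensional lattice has
information ratio below $d$, contrary to a conjecture of Csirmaz.
\end{abstract}

\section{Introduction}

A perfect secret sharing scheme on a graph $G$ gives a \emph{share} to each
vertex so that the two ends of any edge can compute a secret value, while an
independent set of vertices learns nothing about it. The \emph{information
ratio} $\sigma(G)$ measures how many times longer than the secret the largest
share must be. The average share gives the \emph{average information ratio}
$\av(G)$. For background see Beimel's survey \cite{survey}.

Every graph on $n$ vertices has ratio $O(n/\log n)$ by a theorem of Erd\H os and
Pyber \cite{EP}. Stinson \cite{stinson} showed that maximal degree $d$ implies
$\sigma(G)\le(d+1)/2$. Lower bounds have come from graphs whose ratio is close
to Stinson's bound, and the smaller such a graph is, the better the bound in
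terms of $n$. Building on work of van Dijk \cite{dijk}, Blundo et al.\
\cite{blundo} attained Stinson's bound with about $6^d$ vertices. Csirmaz
\cite{cube} proved that the $d$-dimensional cube has ratio $d/2$ for $d\ge2$.
Adapting his induction, Gyarmati and Ligeti \cite{GL} attained $(d+1)/2$ with
$2^d$ vertices, and with $3\cdot2^{d-1}$ vertices for a regular graph. All these
examples have exponential size. We show that polynomial size suffices.

\begin{theorem}\label{thm:small}
For every $d\ge2$ there is an explicit $d$-regular bipartite graph $G_d$ on at
most $d^3$ vertices with $\sigma(G_d)=\av(G_d)=(d+1)/2$.
\end{theorem}

Padding $G_d$ with isolated vertices solves the corresponding extremal problem
exactly in a polynomial range of degrees.

\begin{corollary}
If $2\le d\le n^{1/3}$, then the largest information ratio of a graph with $n$
vertices and maximal degree $d$ is $(d+1)/2$. In particular, for every $n\ge8$
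some graph on $n$ vertices has ratio greater than $n^{1/3}/2$.
\end{corollary}

To our knowledge the best published lower bound for arbitrary schemes on graphs
is of order $\log n$. Polynomial bounds are known for linear schemes \cite{BGP},
and for access structures with larger minimal qualified sets
\cite{hyper,williamson}.

Our construction also applies under a girth constraint. Csirmaz and Ligeti
\cite{CL} found graphs of arbitrarily large girth $g$ attaining Stinson's bound.
Their estimate on the number of vertices is of tower type, and they asked
whether about $d^g$ vertices suffice within their family. In a different family
we obtain at most $4d^{g+1}$ vertices, see Corollary \ref{cor:lift}.

Thus the cube is far from being the hardest graph of its size. Our second
theorem says that it is close to a typical one. As usual, \emph{almost all} means
a fraction tending to $1$ of the labeled graphs on $n$ vertices.

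\begin{theorem}\label{thm:random}
Almost all graphs $G$ on $n$ vertices satisfy
$$
 \Big(\frac43-o(1)\Big)\frac{\log_2 n}{\log_2\log_2 n}
 \le\av(G)\le\sigma(G)\le16\log_2 n .
$$
\end{theorem}

Beimel and Farr\`as \cite{BF} studied almost all graphs and gave subpolynomial
upper bounds, which are polylogarithmic for long secrets. Our upper bound also
needs long secrets, and comes from combining known constructions \cite{AA,blom}.
The main point is the lower bound, which holds for all schemes and all secret
lengths. The only earlier bound we know is $\Omega(\log\log n)$, obtained by
finding a small cube in the graph.

Finally, Csirmaz proved in \cite{cube} that the infinite $d$-dimensional lattice
has ratio $d$ for $d\ge2$. He conjectured that the finite lattice $L^d_k$, with
$k\ge4$ vertices along each axis, already has worst case ratio $d$. This is true
for $d=2$ \cite{infinite}, but in no higher dimension.

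\begin{theorem}\label{thm:lattice}
Let $d\ge3$ and $k\ge2$. Then $\sigma(L^d_k)<d$, and
$$d(1-1/k)\le\sigma(L^d_k)\le d(1-1/k)+1 .$$
\end{theorem}

Section \ref{s:defs} fixes the notation. Sections \ref{s:small}, \ref{s:random}
and \ref{s:lattice} prove the three theorems in turn, and Section \ref{s:concl}
lists what remains open.

\section{Definitions}\label{s:defs}

Let $G$ be a finite graph with vertex set $V$ and edge set $E$. Unions of vertex
sets are written by juxtaposition, so $ABv$ is $A\cup B\cup\{v\}$.

A \emph{scheme} on $G$ consists of jointly distributed random variables with
finite ranges: the secret $\xi$, of entropy $\HH(\xi)>0$, and the shares $\xi_v$
for $v\in V$. Write $\xi_A$ for the collection of shares of $A\subseteq V$. We
require that $\xi_A$ determine $\xi$ if $A$ contains an edge, and be independent
of $\xi$ otherwise. The numbers $\sigma(G)$ and $\av(G)$ are the infima, over all
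schemes, of the maximum and of the average of $\HH(\xi_v)/\HH(\xi)$,
respectively. Clearly $\av(G)\le\sigma(G)$.

It will be convenient to condition all entropies on the secret. Given a scheme,
put
$$
 h(A)=\frac{\HH(\xi_A\mid\xi)}{\HH(\xi)},
$$
and let $h(A|B)=h(AB)-h(B)$ and $I(A;B|C)=h(A|C)-h(A|BC)$. A single share is
independent of the secret, so $h(v)$ is the relative size of the share of $v$.
We use three properties:
\begin{itemize}
\item[(a)] $0\le h(A|BC)\le h(A|C)$;
\item[(b)] $h(AB|C)=h(A|C)+h(B|AC)$;
\item[(c)] if $xy$ is an edge and both $Ax$ and $Ay$ are independent sets, then
$I(x;y|A)\ge1$.
\end{itemize}
The first two are standard. For (c) let $f(A)=\HH(\xi_A)/\HH(\xi)$. Then $h=f$ on
independent sets and $h=f-1$ on all other sets, so by the submodularity of $f$,
$$
 I(x;y|A)=f(Ax)+f(Ay)-f(A)-f(Axy)+1\ge1 .
$$

For upper bounds we need the following case of Stinson's decomposition theorem
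\cite{stinson}.

\begin{fact}\label{fact:stinson}
Assign nonnegative weights to complete bipartite subgraphs of $G$. If those
containing any given edge weigh at least $1$ in total, and those containing any
given vertex weigh at most $r$, then $\sigma(G)\le r$.
\end{fact}

Giving weight $1/2$ to the full star around each vertex yields the bound
$(d+1)/2$ for maximal degree $d$.

\section{The case of small regular graphs}\label{s:small}

Fix $d\ge2$, and let
$$
 a=2d-1,\qquad b=\Big\lfloor\frac{(d-1)^2}{4}\Big\rfloor+1,\qquad
 \Gamma=\Z_a\times\Z_b .
$$
For $0\le i<d$ put $s_i=\big(i,\binom i2\big)\in\Gamma$. The graph $G_d$ has a
black and a white vertex for each element of $\Gamma$. The black vertex $u$ is
joined to the white vertex $u+s_i$ by an edge of \emph{color} $i$. The $s_i$ are
distinct, so $G_d$ is $d$-regular. The number of its vertices is
$$
 2ab\le\frac{(2d-1)(d^2-2d+5)}2=d^3-\frac{5d^2-12d+5}{2}\le d^3 .
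$$
For example, $G_2$ is the hexagon, and $G_3$ has $20$ vertices. The construction
is a cyclic relative of Elekes' point--line configuration \cite{elekes}. Monotone
paths in point--line configurations were used by Suk and Tomon \cite{ST} to
construct Hasse diagrams of large chromatic number.

A \emph{lift} of $G$ is a graph together with a map onto $G$ which takes the
neighbors of each vertex bijectively to the neighbors of its image. Every graph
is a lift of itself, so the next statement contains Theorem \ref{thm:small}.

\begin{theorem}\label{thm:lift}
Every finite lift $G$ of $G_d$ satisfies $\sigma(G)=\av(G)=(d+1)/2$.
\end{theorem}

The upper bound is Stinson's. For the lower bound consider any bipartite graph
with black and white vertices, whose edges are colored by nonnegative integers so
that edges with a common endpoint have different colors. Call a walk
\emph{increasing} if it starts at a black vertex, has at least one edge, and its
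colors strictly increase. A \emph{bypass} is an increasing walk with at least
three edges whose two ends are adjacent. (A related condition defines the good
edge-labelings of \cite{BCP}.) Let $K(v)$ be the set of starting points of the
increasing walks which end at $v$.

Inequality (\ref{eq:step}) below is the one behind the induction step of
\cite{cube}, where the conditioning sets come from subcubes. Those sets are
disjoint and double in size at each step. Here every vertex carries its own set,
and the sets may overlap heavily. This is what allows the graph to be small.

\begin{lemma}\label{lemma:walk}
If there is no bypass, then every scheme satisfies
$$
 \sum_{v\in V}h(v)\ge|E|+\sum_{x\ \mathrm{black}}h\big(x|K(x)\big).
$$
\end{lemma}

\begin{proof}
Define $K_t(v)$ in the same way as $K(v)$, but allow only colors smaller than
$t$. Put
$$
 \Phi_t=\sum_{v\in V}h\big(v|K_t(v)\big).
$$
The sets $K_0(v)$ are empty, so $\Phi_0=\sum_v h(v)$. We show that
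$\Phi_t-\Phi_{t+1}$ is at least the number of edges of color $t$.

If no such edge contains $v$, then $K_{t+1}(v)=K_t(v)$. Now let $xy$ have color
$t$, with $x$ black, and write $A=K_t(x)$, $B=K_t(y)$. A walk with colors at most
$t$ can use color $t$ only in its last step. Therefore
$$
 K_{t+1}(x)=AB,\qquad K_{t+1}(y)=ABx .
$$
The set $Ax$ consists of black vertices, so it is independent. So is $Ay$.
Indeed, each $x'\in A$ starts an increasing walk to $x$ with at least two edges,
and this walk can be continued by $xy$. If $x'$ were adjacent to $y$, the result
would be a bypass. Thus (c) gives $h(x|Ay)\le h(x|A)-1$. Using (b) and (a),
\begin{equation}\label{eq:step}
\begin{aligned}
 h(x|AB)+h(y|ABx)&=h(y|AB)+h(x|ABy)\\
 &\le h(y|B)+h(x|Ay)\\
 &\le h(y|B)+h(x|A)-1 .
\end{aligned}
\end{equation}
The edges of color $t$ are disjoint, so adding these inequalities proves the
claim.

Summing over all colors we get $\Phi_0\ge|E|+\sum_v h(v|K(v))$. The terms
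belonging to white vertices are nonnegative and can be dropped.
\end{proof}

If the edges of the cube are colored by their directions, every increasing walk
is a shortest path. Hence there is no bypass, and the lemma gives the bound $d/2$
of \cite{cube}. In $G_d$ bypasses are excluded by convexity.

\begin{lemma}\label{lemma:graph}
The graph $G_d$ has no bypass. Moreover, if $xy$ is an edge of color $0$ with $x$
black, then $K(x)$ contains no neighbor of $y$.
\end{lemma}

\begin{proof}
A bypass ends at a white vertex, so it has an odd number of edges. Let its colors
be $i_1<\dots<i_{2m+1}$, where $m\ge1$. Its last vertex minus its first vertex is
\begin{equation}\label{eq:alt}
 s_{i_1}+(s_{i_3}-s_{i_2})+\dots+(s_{i_{2m+1}}-s_{i_{2m}}).
\end{equation}
Consider the following disjoint union of intervals of integers:
$$
 J=[0,i_1)\cup[i_2,i_3)\cup\dots\cup[i_{2m},i_{2m+1})\subseteq\{0,\dots,d-2\}.
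$$
Since $s_i=\sum_{0\le j<i}(1,j)$, the element (\ref{eq:alt}) is $(p,q)$, where
$p=|J|$ and $q$ is the sum of the members of $J$.

The ends of the walk are adjacent, so $(p,q)=s_i$ in $\Gamma$ for some $i$. Both
$p$ and $i$ lie between $0$ and $d-1$, hence $i=p$, and then $b$ divides
$q-\binom p2$. Compare $J$ with the $p$ smallest and the $p$ largest elements of
$\{0,\dots,d-2\}$. This gives
$$
 0\le q-\binom p2\le p(d-1-p)<b .
$$
Consequently $q=\binom p2$, which forces $J=[0,p)$. This is impossible, as
$i_1\notin J$ while the larger number $i_2$ belongs to $J$.

For the second statement let an increasing walk with colors $i_1<\dots<i_{2m}$
lead from $x'$ to $x$. As $s_0=0$, the first coordinate of $y-x'$ is
$$
 (i_1-i_2)+\dots+(i_{2m-1}-i_{2m}),
$$
an integer between $-(d-1)$ and $-1$. Modulo $2d-1$ it differs from each of
$0,\dots,d-1$. Thus $y-x'$ is none of the $s_i$.
\end{proof}

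\begin{proof}[Proof of Theorem \ref{thm:lift}]
Color the vertices and edges of $G$ as their images are colored in $G_d$.
Increasing walks map to increasing walks, and adjacent vertices map to adjacent
vertices. Hence both statements of Lemma \ref{lemma:graph} hold in $G$.

Let $x$ be black and let $xy$ be its edge of color $0$. The sets $K(x)x$ and
$K(x)y$ are independent, so by (a) and (c),
$$
 h\big(x|K(x)\big)\ge I\big(x;y|K(x)\big)\ge1 .
$$
The graph has $d|V|/2$ edges and $|V|/2$ black vertices. Lemma \ref{lemma:walk}
now gives $\sum_v h(v)\ge(d+1)|V|/2$ for every scheme. Therefore
$(d+1)/2\le\av(G)\le\sigma(G)\le(d+1)/2$.
\end{proof}

\begin{corollary}\label{cor:lift}
Let $d\ge2$. Every $d$-regular graph on $n$ vertices has a lift on at most $d^3n$
vertices for which both ratios equal $(d+1)/2$. In particular, for each $g\ge3$
this value is attained by a $d$-regular graph of girth at least $g$ on at most
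$4d^{g+1}$ vertices.
\end{corollary}

\begin{proof}
The bipartite double cover of the given graph is $d$-regular and has $2n$
vertices. By K\H onig's theorem its edges can be properly colored by
$0,\dots,d-1$. Replace each vertex $v$ by the pairs $(v,u)$ with $u\in\Gamma$.
For each edge $xy$ of color $i$, with $x$ black, join $(x,u)$ to $(y,u+s_i)$. The
new graph has $2abn\le d^3n$ vertices, and it is a lift both of the given graph
and of $G_d$. Thus Theorem \ref{thm:lift} applies.

Erd\H os and Sachs \cite{ES} proved that there is a $d$-regular graph of girth at
least $g$ on at most $4\sum_{i=1}^{g-2}(d-1)^i\le4d^{g-2}$ vertices. Taking a
lift does not decrease the girth.
\end{proof}

\section{The case of almost all graphs}\label{s:random}

We begin with the upper bound. Almost all graphs have no independent set of size
greater than $2\log_2n$, so the following suffices.

\begin{theorem}\label{thm:alpha}
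If $G$ has $n\ge2$ vertices and its independent sets have at most $k$ elements,
then $\sigma(G)\le8k$.
\end{theorem}

\begin{proof}
The first step is the construction of Applebaum and Arkis \cite{AA}, which
protects the secret from non-adjacent pairs. The second step uses bivariate
polynomials, as in Blom's key distribution scheme \cite{blom}, to protect it from
larger sets. Transformations with the same purpose, based on hashing, appear in
\cite{ABNP}.

Let $\F$ be a large finite field and let $\ell=2^{n-2}$. Let $R$ be the vector
space over $\F$ with two coordinates $p_S$, $r_S$ for each $S\subseteq V$. Write
$N(u)$ for the set of neighbors of $u$, and let $[v\in S]$ be $1$ if $v\in S$ and
$0$ otherwise. Define linear maps from $R$ to $\F^{4\ell}$ by
$$
 \alpha_u=\big(r_S+p_{S\triangle N(u)}\big)_{S\subseteq V},\qquad
 \beta_v=\big(r_S+[v\in S]\,p_S\big)_{S\subseteq V}.
$$
Let $W_{uv}=\ker\alpha_u\cap\ker\beta_v$. An element of $W_{uv}$ is determined by
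its $p$-coordinates, and the only conditions on these are
$$
 p_{S\triangle N(u)}=[v\in S]\,p_S\quad\text{for all }S .
$$
If $uv$ is an edge, exactly one of $S$ and $S\triangle N(u)$ contains $v$, and
the two equations for this pair force both coordinates to vanish. Thus
$W_{uv}=0$. If $uv$ is not an edge, including the case $u=v$, the equations say
that $p_S=0$ when $v\notin S$, and $p_S=p_{S\triangle N(u)}$ when $v\in S$. Thus
$\dim W_{uv}\ge\ell$. As $\F$ is large, some linear map $c:R\to\F^\ell$ is onto
when restricted to any of these finitely many nonzero subspaces.

Fix distinct elements $\lambda_v\in\F$ for $v\in V$. Consider the polynomials
$P(X,Y)$ with coefficients in $R$ and degree less than $k$ in each variable, for
which $cP$ is a constant polynomial. The dealer picks one uniformly at random.
The secret is the constant $cP$, and the share of $v$ is the pair of polynomials
$$
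 \alpha_vP(\lambda_v,Y),\qquad\beta_vP(X,\lambda_v).
$$
A share consists of $8k\ell$ field elements. An edge $uv$ knows the images of
$P(\lambda_u,\lambda_v)$ under both $\alpha_u$ and $\beta_v$. As $W_{uv}=0$, it
can compute this vector, and hence the secret.

Let $J$ be a nonempty independent set, and let $\delta\in\F^\ell$. For $u,v\in J$
choose $w_{uv}\in W_{uv}$ with $c(w_{uv})=\delta$. Interpolation gives a
polynomial $Q$, of degree less than $|J|\le k$ in each variable, with
$Q(\lambda_u,\lambda_v)=w_{uv}$. Then $cQ$ is the constant $\delta$. For $v\in J$
the polynomials $\alpha_vQ(\lambda_v,Y)$ and $\beta_vQ(X,\lambda_v)$ have $|J|$
roots, so they are zero. The bijection $P\mapsto P+Q$ therefore keeps the shares
of $J$ and adds $\delta$ to the secret. It follows that the secret is uniform on
$\F^\ell$ and independent of these shares.
\end{proof}

The lower bound needs only one property of random graphs. Call a graph on $n$
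vertices \emph{$t$-balanced} if the following holds for every set $U$ of $j<t$
vertices and every $W\subseteq U$: the number of vertices outside $U$ whose set of
neighbors in $U$ is exactly $W$ lies between $(1-t^{-4})n2^{-j}$ and
$(1+t^{-4})n2^{-j}$.

\begin{theorem}\label{thm:balanced}
Every $t$-balanced graph $G$ satisfies $\av(G)\ge(4/3-o(1))\,t/\log_2t$, where
$o(1)$ depends only on $t$ and tends to zero as $t\to\infty$.
\end{theorem}

The idea is that one side of a random complete bipartite subgraph is distributed
like a random independent set. After conditioning on some further vertices, the
shares in such a set are only weakly correlated, so the contributions of
different edges nearly add up. Conditioning on a random number of random
variables to reduce correlation is a known device, see for example \cite{RT}.

Fix a scheme on $G$, and let $\rho$ be the average of $h(v)$ over the vertices.
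We assume that $t$ is large, and put $\gamma=\rho/t^2$. All constants implied by
the $O$ notation are absolute.

A \emph{copy} of a graph $F$ is an isomorphism from $F$ onto an induced subgraph
of $G$. Random copies are chosen uniformly. For $F$ with at most $t$ vertices,
let $\varphi(F)$ be the expected value of $h$ on the vertex set of a random copy.
It depends only on the isomorphism type of $F$.

\begin{lemma}\label{lemma:restrict}
Let $F$ have at most $t$ vertices, and let $F'$ be an induced subgraph of $F$
with $j$ vertices. In a random copy of $F$, the expected value of $h$ on the image
of $F'$ is $\varphi(F')+O(\gamma)$, and it is at most $j\rho+O(\gamma)$.
\end{lemma}

\begin{proof}
Extend a copy of $F'$ to a copy of $F$ one vertex at a time. As $G$ is balanced,
the number of extensions is between $N(1-t^{-4})^t$ and $N(1+t^{-4})^t$, where
$N>0$ does not depend on the copy. Hence restricting a random copy of $F$ yields
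each copy of $F'$ with $1+O(t^{-3})$ times its uniform probability. Since
$h\ge0$, the expected value in question is $(1+O(t^{-3}))\varphi(F')$.

Apply this to the single vertices of $F'$. By the subadditivity of $h$ we get
$\varphi(F')\le(1+O(t^{-3}))j\rho$. As $j\le t$, both claims follow.
\end{proof}

Let $r$ be the largest integer with $2^r\le t/\sqrt{\log_2t}$, and let
$T=t-2^{r+1}$. For $1\le a,b\le2^r$ perform the following experiment. Pick $m$
uniformly from $\{0,\dots,T-1\}$. Then pick a random copy of the graph which
consists of $K_{a,b}$ and $m$ isolated vertices. Let $X$ and $Y$ be the images of
the two sides, and let $A$ be the image of the isolated vertices. Define
$$
 M(a,b)=\mathbf E\,I(X;Y|A).
$$
This function is symmetric in $a$ and $b$. By (c), and by $I(X;Y|A)\le h(X)$,
\begin{equation}\label{eq:ends}
 M(1,1)\ge1,\qquad M(a,b)\le a\rho+O(\gamma).
\end{equation}

\begin{lemma}\label{lemma:double}
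If $2a\le2^r$ and $b\le2^r$, then
$$
 M(2a,b)\ge2M(a,b)-\frac{a^2\rho}{T}-O(\gamma).
$$
\end{lemma}

\begin{proof}
Split the first side of $K_{2a,b}$ into two halves, with images $X_1$ and $X_2$.
By (a) and (b),
\begin{align*}
 I(X_1X_2;Y|A)&=I(X_1;Y|A)+I(X_2;X_1Y|A)-I(X_1;X_2|A)\\
 &\ge I(X_1;Y|A)+I(X_2;Y|A)-I(X_1;X_2|A).
\end{align*}
Each term is a signed sum of four values of $h$. By Lemma \ref{lemma:restrict},
each of the first two terms in the last line has expectation $M(a,b)+O(\gamma)$.

It remains to estimate the third term. Let $\psi(m)$ be the value of $\varphi$ on
the edgeless graph with $m$ vertices, and put $D(m)=\psi(m+a)-\psi(m)$. Up to an
error $O(\gamma)$, this is the expected value of $h(X|A)$ when a random
independent set is split into parts with $|X|=a$ and $|A|=m$. Thus
$$
 -O(\gamma)\le D(m)\le a\rho+O(\gamma)\quad\text{whenever }m+a\le t .
$$
The set $X_1X_2A$ is independent. So for fixed $m$ the expectation of
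$I(X_1;X_2|A)$ is
$$
 2\psi(m+a)-\psi(m)-\psi(m+2a)+O(\gamma)=D(m)-D(m+a)+O(\gamma).
$$
The average over $m$ telescopes:
$$
 \frac1T\sum_{m=0}^{T-1}\big(D(m)-D(m+a)\big)
 =\frac1T\sum_{m=0}^{a-1}\big(D(m)-D(T+m)\big)
 \le\frac{a^2\rho}T+O(\gamma),
$$
where we used $a\le T$ and $T+2a\le t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balanced}]
Apply Lemma \ref{lemma:double} once to each side. For $2a\le 2^r$ this gives
$$
 M(2a,2a)\ge4M(a,a)-\frac{3a^2\rho}T-O(\gamma).
$$
Thus each doubling of $a$ decreases $M(a,a)/a^2$ by at most
$3\rho/(4T)+O(\gamma)$. Start from $a=1$, double $r$ times, and use both parts of
(\ref{eq:ends}):
$$
 1\le\frac{\rho}{2^r}+\frac{3r\rho}{4T}+O(r\gamma).
$$
Here $r\le\log_2t$, $T=(1-o(1))t$, $2^{-r}=O(\sqrt{\log_2t}/t)$, and
$\gamma=\rho/t^2$. The right hand side is therefore at most
$(3/4+o(1))\,\rho\log_2t/t$, which proves the theorem.
\end{proof}

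\begin{proof}[Proof of Theorem \ref{thm:random}]
The upper bound follows from Theorem \ref{thm:alpha}. For the lower bound it is
enough to show that almost all graphs are $t$-balanced with
$t=\lfloor\log_2n-11\log_2\log_2n\rfloor$.

For fixed $W\subseteq U$ with $|U|=j<t$, the number of vertices counted in the
definition is binomially distributed with mean $(n-j)2^{-j}\ge(\log_2n)^{11}$.
By Chernoff's inequality it leaves the allowed interval with probability
$\exp(-\Omega(t^{-8}\log^{11}n))=\exp(-\Omega(\log^3n))$. There are only
$\exp(O(\log^2n))$ choices of $U$ and $W$, so the union bound finishes the proof.
\end{proof}

\section{The case of the finite lattice}\label{s:lattice}

Two points of $\Z^d$ are adjacent in the lattice if their distance is $1$. The
graph $L^d_k$ is the subgraph induced by $\{1,\dots,k\}^d$.

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
We first show that $\sigma(L^d_k)<d$. We start from the uniform weighting of the
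unit squares of $\Z^d$, and move a little weight to stars. The \emph{level} of a
point is the sum of its coordinates. Let $\varepsilon>0$.
\begin{itemize}
\item The star which joins a point of level $l$ to its $d$ neighbors of level
$l+1$ gets weight $\varepsilon4^l$.
\item A unit square whose lowest point has level $l$ gets weight
$$\frac1{2(d-1)}-\frac{\varepsilon4^{l+1}}{5(d-1)} .$$
\end{itemize}
Choose $\varepsilon$ so small that all squares meeting $L^d_k$ have positive
weight.

An edge between levels $l$ and $l+1$ lies in $d-1$ squares of lowest level $l$,
and in $d-1$ squares of lowest level $l-1$. Together they weigh
$1-\varepsilon4^l$, and the one star containing the edge brings the total to $1$.

Now take a vertex of level $l$. Each square through it contains two of its edges,
so these squares weigh $d-\frac d2\varepsilon(4^l+4^{l-1})$ in total. The stars
through it weigh $\varepsilon4^l+d\varepsilon4^{l-1}$. The sum is
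$$
 d-\varepsilon4^{l-1}\Big(\frac{3d}2-4\Big),
$$
which is smaller than $d$ when $d\ge3$. The restriction of a star or a square to
$L^d_k$ is either complete bipartite or edgeless. As $L^d_k$ is finite, Fact
\ref{fact:stinson} gives $\sigma(L^d_k)<d$.

For the other upper bound we use only stars. Consider an edge along which a
coordinate changes from $i$ to $i+1$. Let its lower end be the leaf with weight
$1-i/k$, and its upper end be the leaf with weight $i/k$. These weights can be
realized by a nested family of stars around each vertex, of total weight at most
$1$. In each of the $d$ directions, a vertex with coordinate $i$ is a leaf with
total weight $(i-1)/k+(1-i/k)=1-1/k$. Hence $\sigma(L^d_k)\le d(1-1/k)+1$.

The lower bound is proved in \cite{cube} for even $k$, and Lemma \ref{lemma:walk}
gives it for all $k$. If an edge changes the $j$-th coordinate from $i$ to $i+1$,
color it by $2j$ or $2j+1$ according to the parity of $i$. An increasing walk
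makes at most two steps along each axis and never turns back. It is thus a
shortest path, so there is no bypass. The graph has $k^d$ vertices and
$d(k-1)k^{d-1}$ edges, so $\sigma(L^d_k)\ge\av(L^d_k)\ge d(1-1/k)$.
\end{proof}

\section{Conclusion}\label{s:concl}

We showed that Stinson's bound is attained exactly on $d^3$ vertices, and that
the information ratio of a typical graph is $(\log n)^{1+o(1)}$. Both lower bounds
use only the Shannon inequalities. Several questions remain open.

The largest ratio of a graph on $n$ vertices is between $n^{1/3}/2$ and
$O(n/\log n)$, and we have not determined its exponent. By Lemma
\ref{lemma:walk}, the lower bound would improve if some properly edge-colored
bipartite graphs without a bypass had substantially more than $n^{4/3}$ edges.
We do not know whether such graphs exist.

Theorem \ref{thm:random} leaves a gap of order $\log\log n$, which we could not
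close. It arises because each of the $r$ doublings is charged separately for the
correlation inside independent sets. Also, the scheme behind the upper bound
needs a secret of exponential length, and gives no bound for short secrets.

Finally, the worst case ratio of $L^d_k$ is now known up to an additive $1$. Its
exact value for $d\ge3$ and $k\ge4$ is not determined here.

\end{document}
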